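\documentclass[10pt,reqno,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\VV}{\mathbb V}
\newcommand{\XX}{\mathbb X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
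\newcommand{\eps}{\varepsilon}
\newcommand{\reach}[1]{\rightsquigarrow_{#1}}

\begin{document}

\title[Global controllability of the Cahn--Hilliard--Navier--Stokes system]{Small-time global controllability of the Cahn--Hilliard--Navier--Stokes system to strong trajectories by a localized control in the concentration equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{35Q35, 76D55, 93B05, 93B07, 93C20}
\keywords{Controllability, diffuse interface model, Carleman estimates, return method, capillary stress}

\begin{abstract}
We consider the Cahn--Hilliard--Navier--Stokes system with constant viscosity and mobility in a smooth bounded domain of dimension two or three, with no-slip and no-flux boundary conditions. The only control is a scalar source in the concentration equation, supported in an arbitrary open set. We prove that every initial state of the strong solution class, whatever its size, can be steered exactly and in any positive time to any uncontrolled strong solution. The potential is an arbitrary smooth function. The logarithmic potential is allowed if the initial state and the target stay away from the pure phases. When their masses agree, the control can be taken with zero mean at each time. We first prove a Carleman inequality for the adjoint system in which only the strain and the concentration gradient are observed. Next, the stress required by the linearized problem is produced by oscillations of the concentration, and an iteration gives local exact controllability. Finally, multipole flows which are exponentially small away from the control region enlarge this region, step by step, to the whole domain.
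\end{abstract}

\maketitle

\section{Introduction}

The Cahn--Hilliard--Navier--Stokes (CHNS) system, or model H of \cite{HH}, describes two incompressible fluids of equal density separated by a diffuse interface. Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded connected open set with $C^\infty$ boundary, and let $Q_T=(0,T)\times\Omega$. With unit mobility, constant viscosity $\gamma>0$, and a control $h$ acting in a nonempty open set $\cO\subset\Omega$, the system reads
\begin{equation}\label{CHNS}
\begin{cases}
u_t-\gamma\Delta u+(u\cdot\nabla)u+\nabla\pi=\mu\nabla\phi+f_s,\qquad \Div u=0, &\text{in }Q_T,\\
\phi_t+u\cdot\nabla\phi=\Delta\mu+\chi_{\cO}h,\qquad \mu=-\Delta\phi+F'(\phi), &\text{in }Q_T,\\
u=0,\qquad \partial_n\phi=\partial_n\mu=0, &\text{on }(0,T)\times\partial\Omega,\\
u(0)=u_0,\qquad \phi(0)=\phi_0, &\text{in }\Omega.
\end{cases}
\end{equation}
The unknowns are the velocity $u$, the pressure $\pi$ and the relative concentration $\phi$. Throughout, $f_s\in C^\infty(\overline\Omega)^d$ is a given force of any size, and $F\in C^\infty(I)$ for an open interval $I\subset\R$. The main examples are $F(r)=(r^2-1)^2$ on $I=\R$ and the logarithmic potential on $I=(-1,1)$.

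Bag, Dharmatti, Majumdar and Mitra \cite{BDMM} studied the one-dimensional analogue of \eqref{CHNS}. For the quartic potential and small $f_s$, they proved local controllability to steady states whose concentration is a constant different from $0,\pm1$. They left open the multi-dimensional system, non-constant steady states, and the logarithmic potential. Our objective is to treat these three questions together for \eqref{CHNS}, with no smallness assumption on the data.

\begin{remark}\label{rem:linear}
The proof in \cite{BDMM} acts on the velocity through the linear term $F'(\overline\phi)\psi_x$, where $\psi=\phi-\overline\phi$. For $d\ge2$ and constant $\overline\phi$, the corresponding term is a gradient and only changes the pressure. The linearized velocity is then independent of $h$, so the proof has to use the nonlinearity.
\end{remark}

Let $L^p_\sigma$ be the closure in $L^p(\Omega)^d$ of the divergence-free test fields. We set $V=H^1_0(\Omega)^d\cap L^2_\sigma$, $H^2_1=\{\phi\in H^2(\Omega):\partial_n\phi=0\}$, and
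\[
\HH=L^2_\sigma\times L^2(\Omega),\qquad \XX=L^4_\sigma\times W^{1,4}(\Omega),\qquad \VV=V\times H^2_1 .
\]
The set of states is
\[
\cM=\{(u,\phi)\in\VV:\ \phi(\overline\Omega)\subset I\}.
\]
A \emph{solution} on $[0,T]$ always means a strong solution, that is,
\[
y=(u,\phi)\in C([0,T];\cM)\cap L^2(0,T;H^2\times H^4)\cap H^1(0,T;\HH).
\]
A \emph{trajectory} is a solution with $h=0$. The \emph{mass} of a state is $\int_\Omega\phi$. We call $h$ \emph{conservative} if $\int_{\cO}h(t,x)\,dx=0$ for a.e.\ $t$. Such a control only redistributes the two fluids inside $\cO$, and it preserves the mass.

The main result is the following.

\begin{theorem}\label{thm:main}
Let $T>0$, let $\overline y$ be a trajectory on $[0,T]$, and let $y_0=(u_0,\phi_0)\in\cM$. There exists $h\in L^2(0,T;L^2(\cO))$ such that \eqref{CHNS} has a solution $y$ on $[0,T]$ satisfying
\[
y(T)=\overline y(T).
\]
The control can be chosen conservative if and only if $y_0$ and $\overline y(0)$ have the same mass.
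\end{theorem}

In particular, every steady state in $\cM$ can be reached, whether it is constant or not, and whether it is stable or not. The theorem follows from a global approximate result and a local exact result.

\begin{theorem}\label{thm:approx}
Let $T,\delta>0$ and $y_0,y_1\in\cM$. There exists $h\in L^2(0,T;L^2(\cO))$ such that \eqref{CHNS} has a solution on $[0,T]$ for which $y(T)$ has the mass of $y_1$ and $\|y(T)-y_1\|_{\XX}<\delta$. If $y_0$ and $y_1$ have the same mass, $h$ can be chosen conservative.
\end{theorem}

\begin{theorem}\label{thm:local}
Let $\overline y$ be a trajectory on $[0,T]$ and let $0<\alpha<1/2$. There exists $\delta>0$ such that every $y_0\in\cM$ with the mass of $\overline y(0)$ and $\|y_0-\overline y(0)\|_{\XX}\le\delta$ is steered to $\overline y(T)$ at time $T$ by a conservative control satisfying
\begin{equation}\label{cost}
\|h\|_{L^2(0,T;L^2(\cO))}\le\|y_0-\overline y(0)\|_{\XX}^{\alpha}.
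\end{equation}
If $f_s=0$ and $\overline y=(0,c)$ with a constant $c\in I$, this statement is false for every $\alpha>1/2$.
\end{theorem}

The proofs pass through an extended system with a second control, a force $-\Div S$ where $S$ is a symmetric tensor supported in the control region. Such a force is close to the averaged capillary force of small concentration waves, and $h$ can create these waves. For Theorem \ref{thm:local}, we control the linearized extended system by means of a Carleman inequality and then replace $S$ by waves. This reduces a distance $\eps$ from the target to $\eps^{1+\delta}$ in a very short time, and we iterate.

For Theorem \ref{thm:approx}, we show that a source in a ball can imitate any source in a concentric ball which is larger by a fixed factor $e^\kappa$. The fluid between the two balls is drawn through the smaller one by a multipole flow of order $k$, and is then put back. All stability constants are bounded by $e^{C\kappa k}$, whereas cutting off the multipole before it reaches the wall produces an error of order $2^{-k}$. For small $\kappa$ this error is negligible. Repeating the enlargement, we obtain controls in all of $\Omega$.

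We now describe earlier work and the ideas taken from it. The one-dimensional Cahn--Hilliard equation is locally controllable to trajectories \cite{Gu}. Fourth order equations in higher dimensions are treated in \cite{GK} under different boundary conditions and in \cite{ZR} by a spectral method; see also the Carleman estimate in \cite{IY}. Global controllability of the Cahn--Hilliard equation on the torus is studied in \cite{HMT}. For the three-dimensional CHNS system, Hern\'andez-Santamar\'ia, Majumdar and Wu-Zhang \cite{HMW} obtain global strong solutions and approximate controllability by a finite-dimensional scalar forcing. Roy and Takahashi \cite{RT} control a nematic liquid crystal, which has the same quadratic coupling, through its director. Their result is local, near a constant equilibrium. We have not found in the literature an exact controllability result for \eqref{CHNS}, even a local one.

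For the Navier--Stokes equations alone, small-time global controllability was proved under slip conditions in \cite{CMS}. The no-slip case was settled recently by Huang, Liu and Zhuo \cite{HLZ} and by Liao, L\"u, Wang and Zhang \cite{LLWZ}, who use oscillating boundary layers and controls acting on the velocity. Like them, we follow Coron's return method \cite{Co}: we move a compact part of the fluid by a flow which comes back to the identity, and we modify each particle while it crosses the control region. The $L^4$ topology, and harmonic functions which are exponentially small at the wall, also appear in \cite{HLZ}, the latter in a duality argument. An iteration of approximate controls, with errors estimated through the adjoint system, is used in \cite{LLWZ}. Time iterations go back to \cite{LR,LTT}; see \cite{Ma}. Our waves come from Nash's decomposition \cite{Na}, which is familiar from convex integration \cite{DS}. Enlarging the set of controls by successive approximations is the principle of \cite{AS}. Boundary terms in Carleman inequalities are absorbed by parabolic regularity in \cite{CG,RT}.

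Two ingredients are specific to this article. The first is the enlargement of the control region by explicit multipoles, which transports both unknowns and requires no boundary layer expansion. The second is the Carleman inequality for the coupled system along an arbitrary trajectory. It uses only interior estimates, and so avoids the missing weight function discussed in \cite[Section 7]{BDMM}. None of the controllability theorems quoted above is used in our proofs.

Section \ref{sec:wp} contains the well-posedness and stability results. The Carleman inequality is proved in Section \ref{sec:carleman} and applied to the linear system in Section \ref{sec:linear}. Theorem \ref{thm:local} is proved in Section \ref{sec:local}, and Theorems \ref{thm:approx} and \ref{thm:main} in Section \ref{sec:global}. Section \ref{sec:remarks} lists open questions. The multipole flow is constructed in the appendix.

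\section{Well-posedness and stability}\label{sec:wp}

\subsection{The nonlinear system}
We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and $\|\cdot\|=\|\cdot\|_2$. Let $P$ be the Leray projector and $A=-P\Delta$ the Stokes operator. Define $\cA(u,\phi)=(\gamma Au,\Delta^2\phi)$, with the conditions $\partial_n\phi=\partial_n\Delta\phi=0$, and
\[
N(u,\phi)=\Big(Pf_s-P\Div(u\otimes u+\nabla\phi\otimes\nabla\phi),\ \Div(F''(\phi)\nabla\phi)-u\cdot\nabla\phi\Big).
\]
Since $\mu\nabla\phi+\Div(\nabla\phi\otimes\nabla\phi)$ is a gradient, \eqref{CHNS} is the case $\cB=0$, $G=(0,\chi_{\cO}h)$ of
\begin{equation}\label{abstract}
y'+\cA y=N(y)+\cB(t)y+G,\qquad y(0)=y_0\in\cM .
\end{equation}
We put $\XX_-=V'\times H^1(\Omega)'$. We always assume that $G\in L^2(0,T;\HH)$, and that $\cB(t)$ is a bounded operator from $\VV$ to $\HH$ and from $\XX$ to $\XX_-$, continuous in $t$. A \emph{solution with forcing $G$} is a solution of \eqref{abstract} with $\cB=0$.

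The semigroup $e^{-t\cA}$ is strongly continuous on $\XX$. For the velocity this follows from \cite{Gi}, where the Stokes semigroup is shown to be analytic on $L^p_\sigma$, $1<p<\infty$. For the concentration it is the usual $L^p$ theory of the Neumann Laplacian. The spectral theorem and the embeddings $D(A^{3/8})\subset L^4$, $H^2\subset W^{1,4}$ give, for bounded $t$,
\begin{equation}\label{smoothing}
\|\cA^je^{-t\cA}\|_{\XX_-\to\XX}\le Ct^{-j-7/8},\qquad j=0,1 .
\end{equation}
We write $\cI[G](t)=\int_0^te^{-(t-t')\cA}G(t')\,dt'$. The letter $\cK$ denotes a set of the form $\{y:\|y\|_{\XX}\le R,\ \phi(\overline\Omega)\subset I_0\}$, where $I_0\subset I$ is a compact interval. Since $W^{1,4}(\Omega)\subset C(\overline\Omega)$, the map $N$, viewed from $\XX$ to $\XX_-$, is bounded on each $\cK$ together with its first two derivatives.

\begin{lemma}\label{lem:wp}
Problem \eqref{abstract} has a unique maximal solution. If this solution remains in some $\cK$, it is defined on all of $[0,T]$. Every trajectory belongs to $C^\infty((0,T]\times\overline\Omega)$.
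\end{lemma}

\begin{proof}
We have $\|(u\cdot\nabla)\tilde u\|\le C\|u\|_4\|\tilde u\|_{H^1}^{1/4}\|\tilde u\|_{H^2}^{3/4}$ and $\|\Delta\tilde\phi\,\nabla\phi\|\le C\|\nabla\phi\|_4\|\tilde\phi\|_{H^2}^{1/2}\|\tilde\phi\|_{H^4}^{1/2}$. The second component of $N$ is locally Lipschitz from $\cM$ to $L^2$. Maximal $L^2$ regularity and a contraction argument give local existence and uniqueness. On $\cK$, the same inequalities yield
\[
\|N(y)\|_{\HH}\le\tfrac12\|\cA y\|_{\HH}+C(1+\|y\|_{\VV}).
\]
Testing with $y+\cA y$ then bounds $y$ in $L^2(D(\cA))\cap H^1(\HH)$. Hence $y$ has a limit in $\cM$ at the end of its interval of existence, and it can be continued.

Finally, $N$ is $C^\infty$ from an open subset of $D(\cA^{7/8})$ to $\HH$. A trajectory is therefore $C^\infty$ in $t>0$ with values in $D(\cA^{7/8})$, see \cite[Section 3.4]{He}. Elliptic regularity for $\cA y=N(y)-y'$ gives the smoothness in $x$.
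\end{proof}

\begin{lemma}\label{lem:stab}
Let $y$ be a solution with forcing $G$ on $[0,T]$, $T\le T_*$, with values in $\cK$. Let $\tilde y$ be the maximal solution of \eqref{abstract} with data $\tilde y_0,\cB,\tilde G$, where $\|\cB(t)\|_{\XX\to\XX_-}\le R$. Set
\[
\mathfrak e=\|\tilde y_0-y(0)\|_{\XX}+\sup_{[0,T]}\big\|\cI[\cB y+\tilde G-G]\big\|_{\XX}.
\]
There is $C=C(\cK,R,T_*)$ such that, if $\mathfrak e\le1/C$, then $\tilde y$ exists on $[0,T]$ and $\sup_{[0,T]}\|\tilde y-y\|_{\XX}\le C\mathfrak e$. The same holds if $\tilde G$ includes finitely many Dirac masses in time with values in $\VV$, understood as jumps of $\tilde y$.
\end{lemma}

\begin{proof}
As long as $\tilde y$ lies in a slightly larger set $\cK'$, Duhamel's formula and \eqref{smoothing} give
\[
\|(\tilde y-y)(t)\|_{\XX}\le C\mathfrak e+C\int_0^t(t-t')^{-7/8}\|(\tilde y-y)(t')\|_{\XX}\,dt'.
\]
The singular Gronwall lemma \cite[Lemma 7.1.1]{He} bounds the left-hand side by $C\mathfrak e$. Each jump has norm at most $2\mathfrak e$. So $\tilde y$ cannot leave $\cK'$ when $\mathfrak e$ is small, and Lemma \ref{lem:wp} applies.
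\end{proof}

For oscillating forces we shall use the bound
\begin{equation}\label{osc}
\sup_{[0,T]}\big\|\cI[e^{i\lambda t}R]\big\|_{\XX}\le C|\lambda|^{-1/8}\|R\|_{C^1([0,T];\XX_-)},\qquad \lambda\in\R,\ |\lambda|\ge1 .
\end{equation}
To prove it, apply \eqref{smoothing} directly where $t-t'<1/|\lambda|$, and integrate by parts once on the rest of the interval.

\subsection{The linearized system and its adjoint}
From here until the end of Subsection \ref{sec:step}, $\overline y=(\overline u,\overline\phi)$ is a trajectory which is smooth on a compact time interval. After a translation, $[0,T]$ denotes any subinterval with $T\le1$. Constants do not depend on this subinterval.

Put $\cL q=q'+\cA q-N'(\overline y)q$ and $D\sigma=\frac12(\nabla\sigma+\nabla\sigma^\top)$. For $q=(w,\psi)$ and $Z=(\sigma,v)$ in $\VV$, integration by parts gives
\[
\langle N'(\overline y)q,Z\rangle=\int_\Omega w\cdot(2D\sigma\,\overline u+\overline\phi\nabla v)+2\nabla\psi\cdot D\sigma\nabla\overline\phi+\psi\big(F''(\overline\phi)\Delta v+\overline u\cdot\nabla v\big).
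\]
The adjoint system is therefore
\begin{equation}\label{adjoint}
\begin{cases}
-\sigma_t-\gamma\Delta\sigma+\nabla\pi=2D\sigma\,\overline u+\overline\phi\nabla v,\qquad\Div\sigma=0,&\text{in }Q_T,\\
-v_t+\Delta^2v=F''(\overline\phi)\Delta v+\overline u\cdot\nabla v-2\Div(D\sigma\nabla\overline\phi),&\text{in }Q_T,\\
\sigma=0,\quad\partial_nv=0,\quad(\nabla\Delta v+2D\sigma\nabla\overline\phi)\cdot n=0,&\text{on }(0,T)\times\partial\Omega,\\
Z(T)=Z_T\in\HH .
\end{cases}
\end{equation}
Let $\langle v\rangle$ be the mean of $v$ over $\Omega$, and set
\[
E=(D\sigma,\nabla v),\qquad |Z|_*=\|\sigma\|+\|v-\langle v\rangle\|,\qquad \mathcal E=\|\nabla\sigma\|^2+\|v-\langle v\rangle\|^2 .
\]
The inequalities of Korn and Poincar\'e give $|Z|_*^2+\mathcal E\le C\|E\|^2$.

\begin{lemma}\label{lem:adjoint}
System \eqref{adjoint} has a unique solution in $C([0,T];\HH)\cap L^2(0,T;\VV)$, and it is smooth for $t<T$. For $0\le t<t'\le T$ and every $j$,
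\begin{gather}
|Z(t)|_*\le C|Z(t')|_*,\qquad \|E\|_{C^j([0,t]\times\overline\Omega)}\le C_j(t'-t)^{-C_j}|Z(t')|_*,\label{adjreg}\\
-\mathcal E'+c\|\nabla E\|^2\le C\|E\|^2 .\label{adjenergy}
\end{gather}
\end{lemma}

\begin{proof}
The bilinear form of $\cA-N'(\overline y)$ is bounded on $\VV\times\VV$, smooth in $t$, and coercive up to a multiple of $\|\cdot\|_{\HH}^2$. This gives existence, uniqueness and the energy estimate. Differentiate the equation $j$ times in $t$ and apply the energy estimate with nested time cutoffs. By induction on $j$, the norm of $\partial_t^jZ$ in $C([0,t];\VV)$ is at most $C_j(t'-t)^{-C_j}\|Z(t')\|_{\HH}$.

At fixed time, \eqref{adjoint} is a Stokes problem for $\sigma$ and a pair of Neumann problems for $\Delta v$ and $v$. Elliptic regularity turns bounds for all time derivatives in $H^i\times H^{i+1}$ into bounds in $H^{i+1}\times H^{i+2}$, for each $i\ge1$. Since $(0,1)$ solves \eqref{adjoint}, we may subtract the constant $\langle v(t')\rangle$ from $v$. This proves \eqref{adjreg}. Testing the two equations with $A\sigma$ and $v-\langle v\rangle$ gives \eqref{adjenergy}.
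\end{proof}

\section{Carleman inequality}\label{sec:carleman}

\noindent\textbf{Weight functions.} Fix balls $\cO_0\Subset\cO_1\Subset\cO_2\Subset\cO$. By \cite[Lemma 1.1]{FI}, there is $\nu\in C^\infty(\overline\Omega)$ such that
\[
\nu>0\ \text{in }\Omega,\qquad \nu=0\ \text{on }\partial\Omega,\qquad \nabla\nu\ne0\ \text{in }\overline\Omega\setminus\cO_0 .
\]
For a number $\lambda_0$ fixed in Lemma \ref{lem:interior} and a parameter $s\ge1$, define
\[
\varphi=e^{\lambda_0\nu}-1,\qquad \rho(t)=\exp\Big(-16(3+\max\varphi)\,s\,\big(\tfrac tT-\tfrac12\big)^2\Big).
\]
Then $\varphi\ge c\dist(\cdot,\partial\Omega)$. For $s\ge T^{-4}$ we have on $[0,T]$
\begin{equation}\label{rho}
|\rho'|\le CsT^{-1}\rho\le Cs^{5/4}\rho,\qquad\text{and}\qquad e^{s\varphi}\rho\le e^{-3s}\ \text{ if }t\notin(T/4,3T/4).
\end{equation}

\noindent\textbf{Notation.} We set $\cT=(T/8,7T/8)$, $|a|_j=\sum_{i\le j}|\nabla^ia|$, and
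\[
\cN(a)=\sum_{j=0}^2s^{2-j}\|e^{s\varphi}\nabla^ja\|_{L^2(Q_T)} .
\]

The following interior estimates are of classical type. We include the proof because the same weight is needed for all three operators.

\begin{lemma}\label{lem:interior}
There exist $\lambda_0,s_1,C$ such that, for $s\ge s_1$ and $a\in C_c^\infty((0,T)\times(\Omega\setminus\overline{\cO_0}))$, the quantity $\cN(a)$ is bounded by each of
\[
Cs^{1/2}\|e^{s\varphi}\Delta a\|_{L^2(Q_T)},\quad Cs^{1/2}\|e^{s\varphi}(a_t+\gamma\Delta a)\|_{L^2(Q_T)},\quad Cs^{-1}\|e^{s\varphi}(a_t-\Delta^2a)\|_{L^2(Q_T)}.
\]
\end{lemma}

\begin{proof}
We first show that, for $a\in C_c^\infty(\Omega\setminus\overline{\cO_0})$ and $z\in\mathbb C$ with $\operatorname{Re}z\ge-|\operatorname{Im}z|$,
\begin{equation}\label{elliptic}
\sum_{j=0}^2s^{2-j}\|e^{s\varphi}\nabla^ja\|\le Cs^{1/2}\|e^{s\varphi}(\Delta-z)a\|,
\end{equation}
with $C$ independent of $z$. Put $b=e^{s\varphi}a$ and $m=s\lambda_0e^{\lambda_0\nu}$. Then $f:=e^{s\varphi}(\Delta-z)a=P_1b+P_2b$, where
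\[
P_1=\Delta+s^2|\nabla\varphi|^2-\operatorname{Re}z,\qquad P_2=-2s\nabla\varphi\cdot\nabla-s\Delta\varphi-i\operatorname{Im}z .
\]
The operator $P_1$ is symmetric, $P_2$ is skew-symmetric, and their commutator does not depend on $z$. For large $\lambda_0$ and $s\ge s_1(\lambda_0)$,
\begin{align*}
\|f\|^2-\|P_1b\|^2-\|P_2b\|^2&=\int 4s\nabla^2\varphi(\nabla b,\nabla\overline b)+\big(4s^3\nabla^2\varphi(\nabla\varphi,\nabla\varphi)-s\Delta^2\varphi\big)|b|^2\\
&\ge c\lambda_0\int m^3|b|^2-C\int m|\nabla b|^2 .
\end{align*}
Computing $\operatorname{Re}\langle P_1b,mb\rangle$ and $\operatorname{Im}\langle P_2b,mb\rangle$, we also find
\begin{align*}
\int m|\nabla b|^2+\operatorname{Re}z\int m|b|^2&\le\|P_1b\|\|mb\|+C\int m^3|b|^2,\\
|\operatorname{Im}z|\int m|b|^2&\le\|P_2b\|\|mb\|+C\int m^2|b||\nabla b| .
\end{align*}
The constants $c,C$ in these three inequalities do not depend on $\lambda_0$. The sum of the last two gives
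\[
\int m|\nabla b|^2\le2(\|P_1b\|+\|P_2b\|)\|mb\|+C\int m^3|b|^2 .
\]
Fixing $\lambda_0$ large, we obtain $s^3\|b\|^2+s\|\nabla b\|^2\le C\|f\|^2$. Moreover, $\big||\xi|^2+z\big|\ge|\xi|^2/\sqrt2$ for $\xi\in\R^d$, so
\[
\|\nabla^2b\|\le C\|(\Delta-z)b\|\le C(\|f\|+s^2\|b\|+s\|\nabla b\|)\le Cs^{1/2}\|f\| .
\]
This proves \eqref{elliptic}.

The first bound of the lemma is the case $z=0$. After a Fourier transform in $t$, the second is the case $z\in i\R$. For the third, write $\Delta^2-i\varsigma=(\Delta-z)(\Delta+z)$ with $\varsigma\in\R$ and $z^2=i\varsigma$. Both $z$ and $-z$ are admissible, and two applications of \eqref{elliptic} give the factor $s^{1/2}s^{-3/2}$.
\end{proof}

\begin{theorem}[\textbf{Carleman inequality for} \eqref{adjoint}]\label{thm:carleman}
There exist $s_0,C$ such that, for all $s\ge s_0T^{-4}$ and $Z_T\in\HH$,
\begin{equation}\label{carleman}
\|e^{s\varphi}\rho E\|_{L^2(\cT\times\Omega)}\le e^{Cs}\|E\|_{L^2(\cT;H^3(\cO_1))}+e^{-2s}\|Z_T\|_{\HH}.
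\end{equation}
\end{theorem}

\begin{proof}
Assume $\|Z_T\|_{\HH}=1$. Denote the left-hand side by $\mathcal W$, and put $M=\|\rho E\|_{L^2(\cT\times\Omega)}$.

\smallskip\noindent\textbf{Step 1. Estimates without the spatial weight.} Multiply \eqref{adjenergy} by $\rho^2$ and integrate over $\cT$. The term at $t=7T/8$ is controlled by \eqref{adjreg} and \eqref{rho}, so
\begin{equation}\label{c1}
\|\rho\nabla E\|_{L^2(\cT\times\Omega)}\le Cs^{5/8}M+s^Ce^{-3s}.
\end{equation}
Next, $\|E(t)\|_{H^3}\le s^C\|E(t+T/s)\|$ by \eqref{adjreg}, and $\rho(t)\le C\rho(t+T/s)$ by \eqref{rho}. Hence
\begin{equation}\label{c2}
\|\rho E\|_{L^2(\cT;H^3(\Omega))}\le s^C(M+e^{-3s}).
\end{equation}

\smallskip\noindent\textbf{Step 2. A closed system without pressure.} Put $\Sigma=D\sigma$, $p=\nabla v$ and $\xi=\Delta\sigma=2\Div\Sigma$. The operator $\Delta-\nabla\Div$ annihilates gradients. Apply it to the first equation of \eqref{adjoint}, noting that $2D\sigma\,\overline u=\sum_l\overline u_l(\nabla\sigma_l+\partial_l\sigma)$. The terms in which no derivative falls on $\overline u$ add up to $(\overline u\cdot\nabla)\xi$. The other terms involve only $\Sigma$ and $\nabla\Sigma$. Taking also the gradient of the second equation, we obtain
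\[
|\Delta\Sigma|\le C|\nabla\xi|,\qquad|\xi_t+\gamma\Delta\xi|\le C(|\nabla\xi|+|\Sigma|_1+|p|_2),\qquad|p_t-\Delta^2p|\le C(|p|_2+|\Sigma|_2).
\]

\smallskip\noindent\textbf{Step 3. The interior estimate.} Let $\chi(t,x)=\chi_0(t/T)\chi_1(s\varphi(x))\chi_2(x)$, where the cutoffs are fixed as follows:
\begin{itemize}
\item $\chi_0\in C_c^\infty(1/8,7/8)$ equals $1$ on $[1/4,3/4]$;
\item $\chi_1=0$ on $[0,1]$ and $\chi_1=1$ on $[2,\infty)$;
\item $\chi_2=0$ near $\overline{\cO_0}$ and $\chi_2=1$ outside $\cO_1$.
\end{itemize}
The products of $\Sigma,\xi,p$ with $\rho\chi$ satisfy the inequalities of Step 2 with two kinds of additional terms. The derivative $\rho'$ contributes $Cs^{5/4}|\rho\chi\xi|$ and $Cs^{5/4}|\rho\chi p|$. The derivatives of $\chi$ contribute at most $Cs^4\rho|E|_3$, and only where $s\varphi\le2$, or $x\in\cO_1$, or $t\notin(T/4,3T/4)$. Write $\cN_\Sigma=\cN(\rho\chi\Sigma)$, and similarly $\cN_\xi$, $\cN_p$. Lemma \ref{lem:interior}, \eqref{c2} and \eqref{rho} yield
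\begin{align*}
\cN_p&\le Cs^{-1}(\cN_p+\cN_\Sigma)+\mathcal R,\\
\cN_\xi&\le Cs^{-1/4}\cN_\xi+Cs^{-1/2}\cN_\Sigma+Cs^{1/2}\cN_p+\mathcal R,\\
\cN_\Sigma&\le Cs^{-1/2}\cN_\xi+\mathcal R,
\end{align*}
where $\mathcal R=s^C(M+e^{-3s})+e^{Cs}\|E\|_{L^2(\cT;H^3(\cO_1))}$. Substituting each line in the next gives $\cN_\Sigma\le Cs^{-1}\cN_\Sigma+C\mathcal R$ for large $s$. Thus $\cN_\Sigma+\cN_p\le C\mathcal R$. The part of $\mathcal W$ where $\chi\neq1$ is also bounded by $\mathcal R$. Therefore
\begin{equation}\label{c3}
\mathcal W\le s^C(M+e^{-3s})+e^{Cs}\|E\|_{L^2(\cT;H^3(\cO_1))}.
\end{equation}

\smallskip\noindent\textbf{Step 4. Absorbing the contribution of the boundary.} For small $\ell>0$, integration along the normals to $\partial\Omega$ gives
\[
\|E\|\le C\|E\|_{L^2(\{\dist(\cdot,\partial\Omega)>\ell\})}+C\ell\|\nabla E\| .
\]
Take $\ell=s^{-3/4}$. On the set in the first term we have $s\varphi\ge cs^{1/4}$. By \eqref{c1},
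\[
M\le Ce^{-cs^{1/4}}\mathcal W+Cs^{-1/8}M+s^Ce^{-3s}.
\]
The middle term is absorbed. Insert the resulting bound in \eqref{c3}. Since $s^Ce^{-cs^{1/4}}\to0$, the term with $\mathcal W$ is absorbed too, and \eqref{carleman} follows.
\end{proof}

\section{Controllability of the linear system}\label{sec:linear}

In this section the linearized system has two controls, a symmetric tensor $S$ and a flux $J$:
\begin{equation}\label{linear}
\cL q=(-P\Div S,\,-\Div J),\qquad q(0)=q_0=(w_0,\psi_0).
\end{equation}
We need only approximate null controllability, but with regular controls and an explicit cost. Fix $\zeta_0\in C_c^\infty((T/16,15T/16)\times\cO_2)$ equal to $1$ on $\cT\times\cO_1$, with $\|\zeta_0\|_{C^j}\le C_jT^{-j}$.

\begin{proposition}[\textbf{Observability inequality}]\label{prop:obs}
For every $l\in\mathbb N$ there exist $\beta,s_0$ such that, for $s\ge s_0T^{-4}$, the solutions of \eqref{adjoint} satisfy
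\[
|Z(0)|_*\le e^{\beta s}\|\zeta_0E\|_{H^{-l}(\R^{1+d})}+e^{-s}\|Z_T\|_{\HH}.
\]
\end{proposition}

\begin{proof}
We have $|Z(0)|_*\le C\|E(t)\|$ for all $t<T$, and $\int_{\cT}\rho^2\ge cTs^{-1/2}$. So $|Z(0)|_*$ is at most $s$ times the left-hand side of \eqref{carleman}. By interpolation in $\R^{1+d}$ and \eqref{adjreg},
\[
\|E\|^2_{L^2(\cT;H^3(\cO_1))}\le C\|\zeta_0E\|_{H^{-l}}\|\zeta_0E\|_{H^{l+6}}\le s^C\|\zeta_0E\|_{H^{-l}}\|Z_T\|_{\HH}.
\]
Young's inequality finishes the proof.
\end{proof}

\begin{proposition}\label{prop:linear}
For every $n\ge1$ there exist $\beta,s_0$ with the following property. If $s\ge s_0T^{-4}$, $q_0\in\HH$ and $\int_\Omega\psi_0=0$, there are controls $S,J$ of class $C^n$, supported in $\supp\zeta_0$, such that the solution of \eqref{linear} satisfies
\[
\|(S,J)\|_{C^n(\overline{Q_T})}\le e^{\beta s}\|q_0\|_{\HH},\qquad\|q(T)\|_{\HH}\le e^{-s}\|q_0\|_{\HH}.
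\]
\end{proposition}

\begin{proof}
Take $l=n+3$. As $\psi_0$ has zero mean, $|\langle q_0,Z(0)\rangle|\le\|q_0\|_{\HH}|Z(0)|_*$. By Proposition \ref{prop:obs} and the Hahn--Banach theorem, there are $(S_0,J_0)\in H^l(\R^{1+d})$, with $S_0$ symmetric, and $q_T\in\HH$ such that
\[
\langle q_0,Z(0)\rangle+\iint_{Q_T}\zeta_0\,(S_0:D\sigma+J_0\cdot\nabla v)=\langle q_T,Z_T\rangle\qquad\text{for all }Z_T\in\HH .
\]
Their norms are at most $e^{\beta s}\|q_0\|_{\HH}$ and $e^{-s}\|q_0\|_{\HH}$ respectively. For $(S,J)=\zeta_0(S_0,J_0)$, the left-hand side equals $\langle q(T),Z_T\rangle$. Hence $q(T)=q_T$. The embedding $H^l\subset C^n$ gives the bound on the controls, after increasing $\beta$.
\end{proof}

\section{Local controllability of the nonlinear system}\label{sec:local}

\subsection{Producing a stress by concentration waves}\label{sec:waves}
Let $\eta_1,\dots,\eta_{d^2}$ be the unit vectors $e_i$ and $(e_i\pm e_l)/\sqrt2$, $i<l$. For a symmetric matrix $S$, let $L_j(S)$ be the corresponding numbers $S_{ii}$ and $\pm S_{il}$. Then
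\[
\sum_jL_j(S)\,\eta_j\otimes\eta_j=S,\qquad\sum_j\eta_j\otimes\eta_j=d\,\mathrm{Id}.
\]
Let $\cU\subset\Omega$ be open and $n\ge5$. Let $S\in C^n_c((0,T)\times\cU)$ be symmetric, and let $\zeta\in C_c^\infty((0,T)\times\cU)$ equal $1$ on $\supp S$. Given a positive number $\mathfrak b\ge\|S\|_{C^n}$ and $\lambda\ge1$, set
\[
a_j=\zeta\,\big(2\mathfrak b+L_j(S)\big)^{1/2},\qquad
\theta=\frac{\sqrt2}{\lambda^2}\sum_j\eta_j\cdot\nabla\Big(a_j\cos\big(\lambda(\eta_j\cdot x-jt)\big)\Big).
\]
Thus $\|a_j\|_{C^n}\le C\mathfrak a$, where $\mathfrak a=\mathfrak b^{1/2}\|\zeta\|_{C^n}$. Define
\[
\cB_\theta(u,\phi)=\big(-P\Div(\nabla\theta\otimes\nabla\phi+\nabla\phi\otimes\nabla\theta),0\big),\qquad G_\theta=\big(-P\Div(\nabla\theta\otimes\nabla\theta-S),0\big).
\]

\begin{lemma}\label{lem:waves}
We have $\lambda\|\theta\|_{C^0}+\|\nabla\theta\|_{C^0}+\lambda^{-3}\|\theta\|_{C^4}+\|\cB_\theta\|_{\XX\to\XX_-}\le C\mathfrak a$. Moreover, uniformly in time,
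\[
\|\cI[\cB_\theta y]\|_{\XX}\le C\mathfrak a\lambda^{-1/8}\|y\|_{C^1([0,T];\XX)},\qquad\|\cI[G_\theta]\|_{\XX}\le C\mathfrak a^2\lambda^{-1/8}.
\]
\end{lemma}

\begin{proof}
The first bounds follow from the definition. We can write
\begin{equation}\label{modes}
\nabla\theta=\sum_{0<|j|\le d^2}e^{ij\lambda t}b_j,\qquad\|\partial_t^lb_j\|_{C^0}\le C\mathfrak a\quad(l\le n-2),
\end{equation}
so the bound for $\cI[\cB_\theta y]$ follows from \eqref{osc}. Next,
\[
\nabla\theta=-\sqrt2\sum_ja_j\eta_j\cos\big(\lambda(\eta_j\cdot x-jt)\big)+O(\mathfrak a/\lambda).
\]
The waves have distinct time frequencies, and $\sum_ja_j^2\eta_j\otimes\eta_j=S+2d\mathfrak b\zeta^2\mathrm{Id}$. Therefore
\[
\nabla\theta\otimes\nabla\theta=S+2d\mathfrak b\zeta^2\mathrm{Id}+\sum_{0<|j|\le2d^2}e^{ij\lambda t}R_j+O(\mathfrak a^2/\lambda),\qquad|R_j|+|\partial_tR_j|\le C\mathfrak a^2 .
\]
The operator $P\Div$ annihilates the multiple of the identity. We conclude by \eqref{smoothing} and \eqref{osc}.
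\end{proof}

Let $L^2_0(\cU)$ be the space of functions in $L^2(\cU)$ with zero mean, extended by zero. For $g\in L^2(0,T;L^2_0(\cU))$, consider
\begin{equation}\label{modulated}
y'+\cA y=N(y)+\cB_\theta y+G_\theta+(-P\Div S,\,g).
\end{equation}
Suppose that $y=(u,\phi)$ solves \eqref{modulated} and that $\phi+\theta$ takes its values in $I$. Then $(u,\phi+\theta)$ is a solution with forcing $(0,h)$, where
\begin{equation}\label{h}
h=g+\theta_t+\Delta^2\theta+\Div(\theta u)-\Delta\big(F'(\phi+\theta)-F'(\phi)\big).
\end{equation}
Each term after $g$ is the divergence of a field compactly supported in $\cU$. Hence $h\in L^2(0,T;L^2_0(\cU))$. The two solutions have the same initial and final states.

\subsection{One step of the iteration}\label{sec:step}
We assume here that $\overline y$ is smooth on $[0,2T]$.

\begin{proposition}\label{prop:step}
For every integer $m\ge10$ there exist $\delta,M>0$ with the following property. Let $0<\eps\le\exp(-MT^{-4})$, and let $y_0\in\cM$ have the mass of $\overline y(0)$, with $\|y_0-\overline y(0)\|_{\XX}\le\eps$. Then there is a conservative control whose solution $\hat y$ on $[0,2T]$ satisfies
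\[
\|(\hat y-\overline y)(2T)\|_{\XX}\le\eps^{1+\delta},\qquad\|h\|_{L^2(0,2T;L^2(\cO))}+\sup_{[0,2T]}\|\hat y-\overline y\|_{\XX}\le\eps^{\frac12-\frac4m}.
\]
\end{proposition}

\begin{proof}
Take $n=m+2$ and $\lambda=\eps^{-1/m}$, and define $s$ by $e^{-s}=\eps^{2\delta}$. The constants $C$ below depend on $m$ but not on $\delta$. We choose $\delta$ small at the end, and then $M$ large. In particular $s\ge s_0T^{-4}$.

Apply Proposition \ref{prop:linear} to $q_0=y_0-\overline y(0)$. It gives controls $S,J$, which we extend by zero to $[0,2T]$, and a solution $q_1$. Construct $\theta$ with $\cU=\cO$, $\mathfrak b=C\eps e^{\beta s}$, and a cutoff $\zeta$ which vanishes for $t\ge31T/32$ and satisfies $\|\zeta\|_{C^n}\le CT^{-n}$. Then $\mathfrak a\le\eps^{1/2}e^{Cs}$. By Lemmas \ref{lem:stab} and \ref{lem:waves}, problem \eqref{modulated} with $g=-\Div J$ and $y(0)=y_0$ has a solution on $[0,2T]$, and $q=y-\overline y$ satisfies
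\[
\sup\|q\|_{\XX}\le\eps^{1/2}\lambda^{-1/8}e^{Cs}.
\]
Write $q=q_1+q_2+q_3$, where $q_2(0)=q_3(0)=0$ and
\[
\cL q_2=\cB_\theta\overline y,\qquad\cL q_3=\big[N(\overline y+q)-N(\overline y)-N'(\overline y)q\big]+\cB_\theta q+G_\theta .
\]
Duhamel's formula and the singular Gronwall lemma give
\[
\sup\|q_3\|_{\XX}\le C\big(\sup\|q\|^2_{\XX}+\mathfrak a\sup\|q\|_{\XX}+\mathfrak a^2\lambda^{-1/8}\big)\le\eps\lambda^{-1/8}e^{Cs}.
\]

The term $q_2$ may be much larger than $\eps$ while the waves are present, but it is small afterwards. Indeed, for every $Z_T\in\HH$,
\[
\langle q_2(T),Z_T\rangle=2\iint_{Q_T}\nabla\theta\cdot D\sigma\nabla\overline\phi .
\]
Use \eqref{modes} and \eqref{adjreg}, and integrate by parts $m$ times in $t$. This gives $\|q_2(T)\|_{\HH}\le C\mathfrak a\lambda^{-m}T^{-C}\le\eps^{3/2}e^{Cs}$. On $[T,2T]$ we have $\cL(q_1+q_2)=0$. By \eqref{smoothing} and Gronwall's lemma,
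\[
\|q(2T)\|_{\XX}\le CT^{-7/8}\big(\eps e^{-s}+\eps^{3/2}e^{Cs}\big)+\eps\lambda^{-1/8}e^{Cs}.
\]
Since $T^{-1}\le s^{1/4}$ and $e^{s}=\eps^{-2\delta}$, this is at most $\eps^{1+\delta}$ for $\delta$ small and $M$ large.

Finally, set $\hat y=y+(0,\theta)$ and define $h$ by \eqref{h}. The solution $y$ stays in a fixed set $\cK$. Testing its second equation with $\phi$ therefore bounds $\Delta\phi$ in $L^2(Q_{2T})$. The last term of \eqref{h} has $L^2(\Omega)$ norm at most $C\|\theta\|_{C^2}(1+\|\Delta\phi\|)$. Hence
\[
\|h\|_{L^2}+\sup\|\hat y-\overline y\|_{\XX}\le\eps^{1/2}\lambda^3e^{Cs}\le\eps^{\frac12-\frac4m}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:local}}
Now $T$ is again the time in the theorem. Choose $m\ge10$ with $\frac12-\frac4m>\alpha$. Take $h=0$ on $(0,T/2)$. By Lemma \ref{lem:stab}, the distance to $\overline y$ at time $T/2$ is at most $\eps_0:=C\|y_0-\overline y(0)\|_{\XX}$. By Lemma \ref{lem:wp}, $\overline y$ is smooth on $[T/2,T]$. With $\delta,M$ as in Proposition \ref{prop:step}, set
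\[
\eps_j=\eps_0^{(1+\delta)^j},\qquad T_j=T_0(1+\delta)^{-j/4},
\]
where $T_0\le1$ is fixed so that $2\sum_jT_j\le T/2$. If $\eps_0\le\exp(-MT_0^{-4})$, then $\eps_j\le\exp(-MT_j^{-4})$ for all $j$.

We can thus apply Proposition \ref{prop:step} on consecutive intervals of lengths $2T_j$. The resulting control is conservative, and its norm is at most $\sum_j\eps_j^{1/2-4/m}$. This gives \eqref{cost} for small $\eps_0$. The solution remains in a set $\cK$, so by Lemma \ref{lem:wp} it is a strong solution up to and including the time $T/2+2\sum_jT_j$. At that time it equals $\overline y$. We take $h=0$ afterwards.

For the last assertion, let $f_s=0$, $\overline y=(0,c)$ and $y_0=(\eps e,c)$, where $Ae=\lambda_1e$ and $\|e\|=1$. It suffices to exclude $\frac12<\alpha\le1$. If \eqref{cost} holds, Lemma \ref{lem:stab} gives $\sup\|y-\overline y\|_{\XX}\le C\eps^\alpha$. Test the velocity equation with $\exp(\gamma\lambda_1t)\,e$ and use $u(T)=0$. We find
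\[
\eps\le C\int_0^T\big(\|u\|_4^2+\|\nabla\phi\|_4^2\big)\,dt\le C\eps^{2\alpha},
\]
which is false for small $\eps$. \qed

\section{Global controllability of the nonlinear system}\label{sec:global}

For $y_0,y_1\in\cM$ and $T\ge0$, we write $y_0\reach{T}y_1$ if, for every $\delta>0$, some conservative control in $\cO$ steers $y_0$ to within $\delta$ of $y_1$ in $\XX$, in a time at most $T+\delta$. This relation is closed under limits in $T$ and in $y_1$. By Lemma \ref{lem:stab}, $y_0\reach{T}y_1$ and $y_1\reach{T'}y_2$ imply $y_0\reach{T+T'}y_2$.

We call an open set $\cU\subset\Omega$ \emph{good} if $y(0)\reach{T}y(T)$ for every $T>0$ and every solution $y$ with forcing $(0,g)$, $g\in L^2(0,T;L^2_0(\cU))$. The set $\cO$ is good, and so is every open subset of a good set. Our aim is to prove that $\Omega$ is good.

\subsection{Forces in a good set}
Let $\cU$ be connected. Let $\mathcal G(\cU)$ be the closure in $L^2_\sigma$ of the fields $P\Div S$, with $S\in C_c^\infty(\cU)$ symmetric. A \emph{rigid motion} is a field $a+Bx$ with $B$ skew-symmetric. Since $Dz=0$ in $\cU$ exactly when $z$ is rigid there,
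\begin{equation}\label{perp}
\mathcal G(\cU)^\perp=\{z\in L^2_\sigma:\ z|_{\cU}\text{ is a rigid motion}\}.
\end{equation}
In particular, $Pf\in\mathcal G(\cU)$ whenever $f\in L^2(\cU)^d$ is orthogonal to the rigid motions.

\begin{lemma}\label{lem:forces}
Let $\cU$ be good and connected. Every solution with forcing $(f,g)\in L^2(0,T;\mathcal G(\cU)\times L^2_0(\cU))$ satisfies $y(0)\reach{T}y(T)$.
\end{lemma}

\begin{proof}
By density and Lemma \ref{lem:stab}, we may assume $f=-P\Div S$ with $S\in C_c^\infty((0,T)\times\cU)$. Construct $\theta$ as in Subsection \ref{sec:waves} and let $\lambda\to\infty$. By Lemma \ref{lem:waves}, $\theta$ and $\cI[G_\theta]$ tend to zero uniformly. So does $\cI[\cB_\theta y]$, as one sees by approximating $y$ in $C([0,T];\XX)$ by $C^1$ functions. By Lemma \ref{lem:stab}, the solution of \eqref{modulated} starting from $y(0)$ converges uniformly to $y$. Its final state is also reached with the forcing $(0,h)$ given by \eqref{h}. Since $\cU$ is good, the claim follows.
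\end{proof}

\subsection{Enlarging a good ball}
Let $0<\kappa\le1/10$, let $k$ be a large even integer, and set
\[
\Lambda=e^{\kappa k}.
\]
We write $a\preceq b$ if $a\le\Lambda^Cb$ for all sufficiently large $k$, where \emph{the exponent $C$ depends only on $d$ and on the number of derivatives involved}. The threshold for $k$ may depend on $\kappa$ and on all the data. Thus fixed constants and fixed powers of $k$ are $\preceq1$. Let $B_r=B(0,r)$. When $d=2$, curls and cross products are computed by regarding planar fields as fields in $\R^3$.

The following lemma is proved in the appendix.

\begin{lemma}\label{lem:multipole}
For large $k$ there is a smooth divergence-free field $W$, supported in $\{1/4\le|x|\le3\}$, with flow $X_\tau$, such that:
\begin{enumerate}
\item[(i)] $W$ is orthogonal to the rigid motions, and $\|W\|_{C^j}\preceq1$ for each $j$;
\item[(ii)] $W=\nabla\Theta+W_{\rm in}+W_{\rm out}$, where $\Theta,W_{\rm in},W_{\rm out}$ are smooth and supported in $\overline B_3$, $\supp W_{\rm in}\subset\overline B_1$, and $\|W_{\rm out}\|_{C^2}\preceq2^{-k}$;
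\item[(iii)] $\|\nabla^jX_\tau\|_{C^0}\preceq1$ for each $j\ge1$, uniformly for $|\tau|\le\Lambda^{10}$;
\item[(iv)] if $|x|\le e^{2\kappa}$, then $|X_\tau(x)|\le1$ for some $\tau$ with $|\tau|\le\Lambda^9$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:enlarge}
There exist $\kappa,C_*>0$, depending only on $d$, with the following property. Let $B(x_0,\varrho)$ be good, with $4\varrho\le\dist(x_0,\partial\Omega)$. Let $y_0=(u_0,\phi_0)\in\cM$, and let $\psi_*\in C_c^\infty(B(x_0,e^\kappa\varrho))$ have zero mean and satisfy $C_*\|\psi_*\|_\infty<\dist(\phi_0(\overline\Omega),\R\setminus I)$. Then
\[
y_0\reach{0}y_0+(0,\psi_*).
\]
\end{proposition}

\begin{proof}
After an arbitrarily short free evolution, we may assume that $y_0$ is smooth and lies in $D(\cA)$. Translating and dilating $W$ changes only multiplicative constants in the estimates below. To simplify the notation, we therefore take $x_0=0$ and $\varrho=e^\kappa$.

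Let $\eps=\Lambda^{-p}$. The exponent $p$, and then $\kappa$, will be fixed in Step 5. No exponent hidden in $\preceq$ depends on either of them. Choose $\tau_0\in C_c^\infty(0,1)$ with range $[-1,1]$, and set, for $0\le t\le\eps$,
\[
\tau(t)=\Lambda^{10}\tau_0(t/\eps),\qquad U=\tau'W,\qquad U_{\rm in}=\tau'W_{\rm in},\qquad U_{\rm out}=\tau'W_{\rm out}.
\]
The flow of $U$ is $X_{\tau(t)}$, which is the identity at $t=\eps$. Also $|\tau'|\preceq\eps^{-1}$ and $|\tau''|\preceq\eps^{-2}$.

\smallskip\noindent\textbf{Step 1. The transported profiles.} Take $0\le\zeta\in C_c^\infty(B_{e^\kappa})$ equal to $1$ on $B_{e^{\kappa/2}}$, and $b_0\in C_c^\infty(B_{1/8})$ with $\int b_0=1$. For $|x|\le e^{2\kappa}$ put
\[
m(t,x)=\int_0^t\zeta(X_{\tau(t')}x)\,dt'\Big/\int_0^\eps\zeta(X_{\tau(t')}x)\,dt' .
\]
By (iv), the particle $X_{\tau(t)}x$ visits $\overline B_1$, and its speed is $\preceq\eps^{-1}$. So the denominator is $\succeq\eps$. By (iii), the $x$-derivatives of $m$ are $\preceq1$. Define $\phi^0$ and $g$ by
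\[
\phi^0(t,X_{\tau(t)}x)=\phi_0(x)+\psi_*(x)m(t,x)-b_0(x)\int\psi_*\,m(t,\cdot),\qquad g=\phi^0_t+U\cdot\nabla\phi^0 .
\]
The flow preserves volume and fixes the points of $B_{1/8}$. Hence $g(t)$ has zero mean and is supported in $\supp\zeta\cup\supp b_0\subset B_{e^\kappa}$. Moreover,
\[
\phi^0(0)=\phi_0,\qquad\phi^0(\eps)=\phi_0+\psi_*,\qquad\|\phi^0(t)\|_{C^4}\preceq1,
\]
and $\phi^0=\phi_0$ near $\partial\Omega$. With $C_*=1+|B_2|\,\|b_0\|_\infty$, the values of $\phi^0$ lie in a compact subset of $I$ independent of $k$.

Let $\omega^0(\tau)=(\nabla X_\tau\curl u_0)\circ X_{-\tau}$. This field is divergence-free, satisfies $\|\omega^0(\tau)\|_{C^1}\preceq1$, and solves
\[
\partial_\tau\omega^0+(W\cdot\nabla)\omega^0-(\omega^0\cdot\nabla)W=0 .
\]

\smallskip\noindent\textbf{Step 2. An auxiliary system.} We look for a velocity $u=U+w$. Let $(r_i)$ be a basis of the rigid motions, and choose $b_i\in C_c^\infty(B_{1/8})^d$ with $\langle b_i,r_j\rangle=\delta_{ij}$. Put $\Pi f=\sum_i\langle f,r_i\rangle b_i$. The terms of the momentum equation which contain $U$ are
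\[
K=U_t-\gamma\Delta U+\Div(U\otimes U+U\otimes w+w\otimes U).
\]
By (i) and the symmetry of the tensor, $\Pi K=0$. By (ii), up to the gradient of a compactly supported function,
\[
K=\curl w\times U+K_{\rm in}+K_{\rm out},\qquad K_\bullet=\partial_tU_\bullet+\gamma\curl\curl U_\bullet+\curl U_\bullet\times(U+w).
\]
Both $P$ and $\Pi$ annihilate such gradients. Hence $PK=P(1-\Pi)(\curl w\times U+K_{\rm in}+K_{\rm out})$.

Let $y=(w,\phi)$ be the maximal solution, with $y(0)=y_0$, of
\begin{equation}\label{aux}
y'+\cA y=N(y)+\Big(-P(1-\Pi)(\curl w\times U+K_{\rm out}),\ g-U\cdot\nabla\phi\Big).
\end{equation}
This problem has the form \eqref{abstract}. The pair $(U+w,\phi)$ is a solution with forcing $(P(1-\Pi)K_{\rm in},g)$. The field $(1-\Pi)K_{\rm in}$ is supported in $\overline B_1$ and is orthogonal to the rigid motions, so Lemma \ref{lem:forces} applies to this forcing. Also $U(0)=U(\eps)=0$. It therefore suffices to prove that $y$ exists on $[0,\eps]$ and that $y(\eps)\to y_0+(0,\psi_*)$ in $\XX$ as $k\to\infty$.

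Put $\psi=\phi-\phi^0$ and $\Xi(\tau)=P(1-\Pi)(\omega^0(\tau)\times W)$. Since $\|\Xi\|_{H^1}\preceq1$, there is $C_0=C_0(d)$ such that, for large $k$,
\[
\|u_0\|_4+\int_0^\eps|\tau'|\,\|\Xi(\tau)\|_4\,dt\le\Lambda^{C_0-1}.
\]
We work on any interval $[0,t_1]\subset[0,\eps]$ on which
\begin{equation}\label{boot}
\|w\|_4\le\Lambda^{C_0},\qquad\|\psi\|_{H^2}\le\Lambda^{-1}.
\end{equation}
There, $\phi$ takes its values in a fixed compact subset of $I$, $\|\phi\|_{H^2}\preceq1$, and
\[
\|K_{\rm out}\|_4\le\Lambda^{C_1+2p}\,2^{-k}\qquad\text{with }C_1=C_1(d).
\]
We shall require
\begin{equation}\label{kappa}
(C_1+2p)\kappa\le\log2,
\end{equation}
so that $\|K_{\rm out}\|_4\le1$. Norms in time are taken over $(0,t_1)$.

\smallskip\noindent\textbf{Step 3. The concentration.} We have $\psi(0)=0$ and
\[
\psi_t+U\cdot\nabla\psi+\Delta^2\psi=-\Delta^2\phi^0+\Delta F'(\phi)-w\cdot\nabla\phi .
\]
The right-hand side is $\preceq1$ in $L^2(\Omega)$. Testing with $\psi$ gives $\|\psi\|_{L^\infty L^2}+\|\psi\|_{L^2H^2}\preceq\eps$. Since $U$ is divergence-free and compactly supported,
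\[
\Big|\int(U\cdot\nabla\psi)\,\Delta^2\psi\Big|=\Big|\int\Delta(U\cdot\nabla\psi)\,\Delta\psi\Big|\le C\|U(t)\|_{C^2}\|\psi\|^2_{H^2}\preceq\eps^{-1}\|\psi\|^2_{H^2}.
\]
Testing with $\Delta^2\psi$ therefore gives
\begin{equation}\label{psi}
\|\psi\|_{L^\infty H^2}+\|\psi\|_{L^2H^4}\preceq\eps^{1/2}.
\end{equation}
In particular, $\|\Delta\phi\,\nabla\phi\|_{L^2L^2}\preceq\eps^{1/2}$.

\smallskip\noindent\textbf{Step 4. The vorticity.} Integration by parts gives $\int(\curl w\times U)\cdot w=\int(w\otimes w):\nabla U$ and $\|\Pi(\curl w\times U)\|\preceq\eps^{-1}\|w\|$. Testing the first equation of \eqref{aux} with $w$ and using \eqref{boot}, we obtain $\|\nabla w\|_{L^2L^2}\preceq1$. Thus $\varpi=\curl w-\omega^0(\tau(t))$ satisfies
\begin{equation}\label{rough}
\varpi(0)=0,\qquad\|\varpi\|_{L^2L^2}\preceq1 .
\end{equation}
Outside $\overline B_{1/8}$ the terms containing $\Pi$ vanish. There,
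\[
\varpi_t+(U\cdot\nabla)\varpi-(\varpi\cdot\nabla)U=\gamma\Delta\varpi-\curl(\varpi\times w+R),
\]
where
\[
R=\omega^0\times w+\gamma\curl\omega^0+\Delta\phi\,\nabla\phi-f_s+K_{\rm out},\qquad\|R\|_{L^2L^2}\preceq\eps^{1/2}.
\]
A direct use of Gronwall's lemma would lose a factor $\exp(\Lambda^C)$, so we first remove the stretching term. The matrix $\mathsf M(t,x)=\nabla X_{-\tau(t)}(x)$ satisfies $(\partial_t+U\cdot\nabla)\mathsf M=-\mathsf M\nabla U$. Hence
\[
(\partial_t+U\cdot\nabla)(\mathsf M\varpi)=\mathsf M\big(\gamma\Delta\varpi-\curl(\varpi\times w+R)\big).
\]
By (iii), $\mathsf M$, $\mathsf M^{-1}$ and $\nabla\mathsf M$ are $\preceq1$. Take $\chi\in C_c^\infty(\Omega\setminus\overline B_{1/8};[0,1])$ equal to $1$ on $\{1/4\le|x|\le3\}$, so that $U\cdot\nabla\chi=0$. Multiply the last equation by $\chi^4\mathsf M\varpi$ and integrate by parts. The transport term disappears, and Young's inequality gives
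\[
\frac{d}{dt}\|\chi^2\mathsf M\varpi\|^2+\Lambda^{-C}\|\chi^2\varpi\|^2_{H^1}\preceq\|\chi\varpi\|^2+\|R\|^2+\|\chi^2\varpi\times w\|^2 .
\]
By \eqref{boot}, the last term is $\preceq\|\chi^2\varpi\|^{1/2}\|\chi^2\varpi\|_{H^1}^{3/2}$. It can be absorbed at the cost of another term $\preceq\|\chi\varpi\|^2$.

Let $\mathfrak n=\|\chi^2\varpi\|_{L^\infty L^2}+\|\chi^2\varpi\|_{L^2H^1}$. Since $\|\chi\varpi\|^2\le\|\chi^2\varpi\|\,\|\varpi\|$, integration in time and \eqref{rough} give $\mathfrak n^2\preceq\eps^{1/2}\mathfrak n+\eps$. So $\mathfrak n\preceq\eps^{1/2}$. By H\"older's inequality in time,
\begin{equation}\label{vort}
\int_0^{t_1}\|\varpi\times U\|_4\,dt\preceq\eps^{-1}\int_0^{t_1}\|\chi^2\varpi\|^{1/4}\|\chi^2\varpi\|_{H^1}^{3/4}\,dt\le\eps^{-3/8}\,\mathfrak n\preceq\eps^{1/8}.
\end{equation}

\smallskip\noindent\textbf{Step 5. The velocity and the choice of parameters.} Duhamel's formula for \eqref{aux}, together with \eqref{smoothing}, \eqref{boot} and \eqref{vort}, gives
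\begin{equation}\label{duhamel}
\Big\|w(t)-e^{-\gamma tA}u_0+\int_0^te^{-\gamma(t-t')A}\,\tau'(t')\,\Xi(\tau(t'))\,dt'\Big\|_4\preceq\eps^{1/8}.
\end{equation}
If $p$ is large in terms of $d$, then \eqref{psi} and \eqref{duhamel} improve both bounds in \eqref{boot} by a factor $2$ for large $k$. By continuity and Lemma \ref{lem:wp}, the solution exists on $[0,\eps]$, and all the estimates hold with $t_1=\eps$.

Since $\tau(0)=\tau(\eps)$, we have $\int_0^\eps\tau'\,\Xi(\tau)\,dt=0$. At $t=\eps$ we may thus replace the semigroup inside the integral in \eqref{duhamel} by its difference with the identity. By \cite{FM}, $D(A^{1/8})=H^{1/4}(\Omega)^d\cap L^2_\sigma$. So $(e^{-\gamma tA}-1)\Xi$ is bounded by $Ct^{1/8}\|\Xi\|_{H^1}$ in $L^2$. It is also bounded by $C\|\Xi\|_{H^1}$ in $L^6$, and hence by $Ct^{1/32}\|\Xi\|_{H^1}$ in $L^4$. Consequently,
\[
\|w(\eps)-u_0\|_4+\|\phi(\eps)-\phi_0-\psi_*\|_{H^2}\preceq\eps^{1/32}=\Lambda^{-p/32}.
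\]
Fix $p=p(d)$ so large that this bound tends to zero. Then fix $\kappa\le1/10$ satisfying \eqref{kappa}, and let $k\to\infty$.
\end{proof}

\begin{proposition}\label{prop:good}
The set $\Omega$ is good.
\end{proposition}

\begin{proof}
Call $B(x,e^\kappa\varrho)$ an \emph{enlarged ball} if $B(x,\varrho)$ is good and $4\varrho\le\dist(x,\partial\Omega)$. We first show that a connected open set $\cU$ covered by enlarged balls is good.

Let $y$ be a solution with forcing $G=(0,g)$, $g\in L^2(0,T;L^2_0(\cU))$. A test function in $\cU$ with zero mean is a finite sum of test functions with zero mean, each supported in an enlarged ball. To see this, use a partition of unity and transfer the means along chains of overlapping balls. By density and Lemma \ref{lem:stab}, we may thus assume $g=\sum_ic_i(t)\psi_i$, a finite sum with such functions $\psi_i$ and continuous $c_i$. Replace $G$ by
\[
G_n=\frac Tn\sum_{l=1}^{n-1}\sum_ic_i(lT/n)\,\delta_{t=lT/n}\,(0,\psi_i).
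\]
By convergence of Riemann sums, $\cI[G_n-G]\to0$ uniformly in $\XX$. The corresponding solutions $y_n$ converge uniformly to $y$, by Lemma \ref{lem:stab}. Each $y_n$ consists of free evolutions and of jumps of size $O(1/n)$. For large $n$, Proposition \ref{prop:enlarge} applies to each of these jumps. Hence $y(0)\reach{T}y_n(T)$, and so $y(0)\reach{T}y(T)$.

In particular, enlarged balls are good. By iteration, if $x$ is the centre of a good ball, then $B(x,\frac14\dist(x,\partial\Omega))$ is good. The set of centres of good balls is therefore open and closed in $\Omega$. It contains $\cO$, so it equals $\Omega$. Thus $\Omega$ is covered by enlarged balls.
\end{proof}

\subsection{Proof of Theorem \ref{thm:approx}}

\noindent\textbf{Step 1. Equal masses.} We show that $y_0\reach{0}y_1$. Replacing both states by short free evolutions, we may assume that they lie in $D(\cA)$.

By \eqref{perp}, $\mathcal G(\Omega)^\perp$ is the space of rigid motions tangent to $\partial\Omega$. It is nonzero when $\Omega$ has a rotational symmetry, and the missing torque must then come from friction at the wall. Let $(r_j)$ be an orthonormal basis of this space. The functionals $\langle\cdot,r_j\rangle$ and $\langle A\,\cdot,r_j\rangle$ are linearly independent on $D(A)$. Indeed, a relation $\langle\cdot,r\rangle+\langle A\,\cdot,r'\rangle=0$ forces $r'\in D(A)$. Then $r'$ vanishes on $\partial\Omega$, so $r'=0$ and $r=0$. We can therefore choose $z_i\in D(A)$ with $\langle z_i,r_j\rangle=0$ and $\langle Az_i,r_j\rangle=\delta_{ij}$.

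For any $T'>0$ and $\beta_i\in C_c^\infty(0,T')$, the path
\[
y(t)=\Big(1-\frac t{T'}\Big)y_0+\frac t{T'}\,y_1+\Big(\sum_i\beta_i(t)z_i,\,0\Big)
\]
lies in $\cM$. It is a solution with forcing $(f,g):=y'+\cA y-N(y)$, and $g$ has zero mean. Since $\langle(u\cdot\nabla)u,r_j\rangle=0$, we have $\langle f,r_j\rangle=c_j(t)+\gamma\beta_j(t)$, where $c_j$ is continuous and independent of the $\beta_i$.

Let $\beta_j$ tend to $-c_j/\gamma$ in $L^2(0,T')$ while staying uniformly bounded. The paths remain in a fixed set $\cK$, and the component of $f$ in $\mathcal G(\Omega)^\perp$ tends to zero in $L^2(Q_{T'})$. By Lemma \ref{lem:stab}, removing this component changes the final state by $o(1)$. Lemma \ref{lem:forces} and Proposition \ref{prop:good} now give $y_0\reach{T'}y_1$. As $T'$ is arbitrary, $y_0\reach{0}y_1$.

\smallskip\noindent\textbf{Step 2. Different masses.} Let $c\in I$, and let $\psi_*\in C_c^\infty(\cO)$ be such that $c+\psi_*$ takes its values in $I$. Start from $(0,c)$ and apply $h=\psi_*/\eps$ on $(0,\eps)$. By Duhamel's formula and \eqref{smoothing}, the solution equals $(0,c+t\psi_*/\eps)+o(1)$ in $\XX$ as $\eps\to0$. Its mass changes by exactly $\int\psi_*$. Step 1 then brings it close to the constant state with the new mass. The size of $\psi_*$ can be taken uniform for $c$ in a compact subset of $I$, so finitely many such operations produce the mass of $y_1$. By Step 1 and Lemma \ref{lem:stab}, we can thus steer $y_0$ arbitrarily close to $y_1$, with the right mass, in an arbitrarily short time.

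\smallskip\noindent\textbf{Step 3. The prescribed time.} By Lemma \ref{lem:stab}, there are $\delta',t_*>0$ such that every trajectory starting within $\delta'$ of $y_1$ stays within $\delta$ of $y_1$ for a time $t_*$. Steer the state to within $\delta'$ of $y_1$ in less than the remaining time. Then let it evolve freely for a time $t_*$, or until time $T$ if that comes first. After finitely many repetitions we reach time $T$. \qed

\subsection{Proof of Theorem \ref{thm:main}}
Let $\delta$ be given by Theorem \ref{thm:local} for $\overline y$ on $[T/2,T]$. Apply Theorem \ref{thm:approx} on $[0,T/2]$ with $y_1=\overline y(T/2)$, and then Theorem \ref{thm:local} on $[T/2,T]$. If the masses agree, both controls can be chosen conservative. Conversely, a conservative control preserves the mass. \qed

\section{Further remarks and open problems}\label{sec:remarks}

\emph{Variable coefficients:} The proof of Proposition \ref{prop:enlarge} uses the fact that a potential flow produces no viscous force. This fails when the viscosity depends on $\phi$. Variable viscosity, variable mobility and unmatched densities are not covered by our results.

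\smallskip
\emph{Data touching the pure phases:} For the logarithmic potential we assume that the initial state and the target take their values in $(-1,1)$ on $\overline\Omega$. The controlled solution then has the same property. We do not treat weak solutions which reach the values $\pm1$.

\smallskip
\emph{Cost of the control:} Theorem \ref{thm:local} leaves open the endpoint $\alpha=1/2$. For large data, the proof involves nested limits and gives no useful bound on $h$.

\smallskip
\emph{Dimension one:} There are no incompressible multipole flows on an interval. Our argument therefore does not apply to the Cahn--Hilliard--Burgers system of \cite{BDMM}.

\appendix
\section{The multipole flow}

In this appendix we prove Lemma \ref{lem:multipole}. Let $r=|x|$ and let $\vartheta$ be the polar angle. Set $n_k=k(k+d-2)$. Let $Y(\vartheta)=\cos k\vartheta$ if $d=2$, and $Y(\vartheta)=P_k(\cos\vartheta)$ if $d=3$, where $P_k$ is the Legendre polynomial. Then $(\sin^{d-2}\vartheta\,Y')'=-n_k\sin^{d-2}\vartheta\,Y$, and
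\begin{equation}\label{Y}
|Y|\le1,\qquad|Y'|\le k^2\sin^{d-2}\vartheta,\qquad n_kY^2+Y'^2\ge1 .
\end{equation}
This is clear for $d=2$. For $d=3$, Markov's inequality gives $|P_k^{(j)}|\le k^{2j}$ on $[-1,1]$. By Legendre's equation, the function $n_kP_k(z)^2+(1-z^2)P_k'(z)^2$ has derivative $2zP_k'(z)^2$. Its minimum is thus $n_kP_k(0)^2$, and $|P_k(0)|=(k-1)!!/k!!\ge1/k$ for even $k$.

\smallskip\noindent\textbf{Step 1. Construction.} Take a smooth $\chi:\R\to[0,1]$ which is supported in $[1/4,3]$, equals $1$ on $[1/2,2]$, and is nonincreasing on $[2,3]$. We also require $\chi'\ge c\chi$ at the points $r\le1/2$ where $\chi\le1/2$. Take a smooth nondecreasing function $\ell$ with $\ell(r)=\log r$ for $r\ge e^{-\kappa}$ and $\ell(r)=-2\kappa$ for $r\le1/2$. Set $g=\chi^4e^{-k\ell}$. Then $g=r^{-k}$ on $[1,2]$, and for large $k$,
\begin{equation}\label{g}
g\le\Lambda^2,\qquad g+|g'|+|g''|\preceq g^{1/2},\qquad|g'|\ge cg\ \text{ wherever }g\le\Lambda .
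\end{equation}
For the last property, note that $g\le\Lambda$ implies either $r\ge e^{-\kappa}$, where $g'\le-kg/3$, or $r\le1/2$ and $\chi^4\le\Lambda^{-1}$. Define
\[
W_0=r^{1-d}\big(n_k\,gY\,e_r+rg'\,Y'\,e_\vartheta\big),\qquad\Psi=g\sin^{d-2}\vartheta\,Y',\qquad W=\beta(\Psi/k^2)^2\,W_0,
\]
where $\beta\in C_c^\infty((-2,2);[0,1])$ is even and equals $1$ on $[-1,1]$. These are smooth functions of $x$. The equation for $Y$ gives $\Div W_0=0$ and $W_0\cdot\nabla\Psi=0$. Hence $\Div W=0$, and $\Psi$ is constant along the flow of $W$. The factor $\beta^2$ freezes the centres of the vortex cells of $W_0$.

Clearly $\|W\|_{C^j}\preceq1$. Being divergence-free with compact support, $W$ has zero integral. Its angular momentum vanishes, because $W$ is invariant under the reflections which fix the polar axis. This proves (i).

For $r\ge1$ we have $|\Psi|\le k^2$, so $W=W_0$. On $\{1\le r\le2\}$ this field is the gradient of $\Theta=-k\chi(r)r^{2-d-k}Y$. Let $W_{\rm in}$ and $W_{\rm out}$ be the restrictions of $W-\nabla\Theta$ to $\{r\le1\}$ and $\{r\ge2\}$. This proves (ii).

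\smallskip\noindent\textbf{Step 2. The stagnation points are degenerate.} We claim that $|W_0|\ge cg$ wherever $|\Psi|\le2k^2$. If $g\le\Lambda$, this follows from \eqref{Y} and \eqref{g}. If $g>\Lambda$, then $Y'^2\le k^2|\Psi|/g\le2k^4/\Lambda\le1/2$. So $n_kY^2\ge1/2$, and the radial component gives the claim. Writing $\beta$ for $\beta(\Psi/k^2)$, we conclude that $|W|\ge c\beta^2g$. On the other hand, \eqref{g} gives $|W|+|\nabla W|\preceq\beta g^{1/2}$. Therefore
\begin{equation}\label{degenerate}
|\nabla W|\le\Lambda^{C_2}|W|^{1/2},\qquad C_2=C_2(d).
\end{equation}

\smallskip\noindent\textbf{Step 3. Proof of (iii).} Follow an orbit for a time at most $\Lambda^{10}$, and put $L=\Lambda^{C_2+10}$. By \eqref{degenerate}, $|W|^{-1/2}$ varies by at most $L/2$ along it, unless $W=0$ there. So there are two cases. Either $|W|\le L^{-2}$ throughout, or $|W|\ge(2L)^{-2}$ throughout. In the first case $\int|\nabla W|\,d\tau\le1$, and $|\nabla X_\tau|\le C$.

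Consider the second case. The ratio of any two values of $|W|$ on the orbit is $\preceq1$, and $g\succeq1$ on the orbit. If $d=3$, we may assume by continuity that the orbit is off the polar axis. We claim that the ratio of any two values of $r\sin\vartheta$ on it is also $\preceq1$. Indeed, where $\sin\vartheta\le k^{-2}$ we have $1\le|P_k'(\cos\vartheta)|\le k^2$, because $|P_k'(\pm1)|=n_k/2$ and $|P_k''|\le k^4$. On this part of the orbit, $\sin^2\vartheta$ is therefore comparable, up to powers of $\Lambda$, to the constant $|\Psi|=g\sin^2\vartheta\,|P_k'(\cos\vartheta)|$. If this part is neither empty nor the whole orbit, it contains a point where $\sin\vartheta=k^{-2}$. The claim follows in each case.

Use the orthonormal frame consisting of $\mathbf t=W/|W|$, its normal $\mathbf n$ in the plane of the orbit and, if $d=3$, the azimuthal vector. The linearized flow preserves $W$. If $d=3$, it also preserves the meridian planes and the field generating the rotations about the axis. Its matrix in this frame is thus triangular. The diagonal entries for $\mathbf t$ and for the azimuthal vector are the ratios just estimated. The determinant is $1$, so the entry for $\mathbf n$ is $\preceq1$ too. The only off-diagonal entry is found from the equation satisfied by a variation $a\mathbf t+b\mathbf n$, namely
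\[
\frac{d}{d\tau}\frac{a}{|W|}=\frac{2\,\mathbf t\cdot(DW)\mathbf n}{|W|}\,b,\qquad DW=\tfrac12(\nabla W+\nabla W^\top).
\]
Integration over a time at most $\Lambda^{10}$ shows that this entry is $\preceq1$. Hence $|\nabla X_\tau|\preceq1$.

For $j\ge2$, the derivative $\nabla^jX_\tau$ solves the linearized equation with a source which is polynomial in the derivatives of $W$ and the lower derivatives of $X_\tau$. Duhamel's formula and induction on $j$ give (iii).

\smallskip\noindent\textbf{Step 4. Proof of (iv).} Let $1<|x|\le e^{2\kappa}$. On $\{1\le r\le2\}$ we have $W=\nabla\Theta$, $|W|\ge cr^{-k}$ and $|\Theta|\le kr^{-k}$. Assume $\Theta(x)\ge0$; otherwise reverse the time and the sign of $\Theta$. Follow the orbit as long as $r>1$. Along it, $\Theta$ increases at the rate $|W|$ per unit length.

To reach $r=e^{3\kappa}$, the orbit must travel a length at least $\kappa$ on which $|W|\ge c\Lambda^{-3}$. From then on $\Theta\ge c\kappa\Lambda^{-3}$, which exceeds $k\Lambda^{-4}$ for large $k$. So the orbit never reaches $r=e^{4\kappa}<2$. Consequently $d\Theta/d\tau=|W|^2\ge c\Lambda^{-8}$. Since $\Theta\le k$, the orbit reaches $r=1$ within a time $Ck\Lambda^8\le\Lambda^9$. \qed

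\end{document}
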